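\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\bf Sparse PCA with all components: A super-polynomial price for the entire eigenstructure of large covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A well-separated leading eigenvector with $s$ non-zero loadings can be estimated from about $s\log p$ observations in dimension $p$. We ask what happens when \emph{every} eigenvector of the covariance matrix is $s$-sparse and the target is the entire eigenstructure. The eigenvalues are assumed bounded, with no condition on the number of spikes or on the gaps. We show that no sample size polynomial in $s$ and $\log p$ is sufficient. For Gaussian data and large $s$ and $p$, it takes at least $\exp(c\sqrt{\min(s,\log p)})\log p$ observations to estimate, to a small fixed accuracy, the matrix in spectral norm, all of its eigenvalues, or one interior eigenvector with a constant eigenvalue gap. In the other direction, for Gaussian data and $s=\mathcal O(\log p)$, we construct an estimator (not computable in polynomial time) which reaches any fixed accuracy in spectral norm from $p^\delta$ observations, for every fixed $\delta>0$. At $s\asymp\log p$ the sample complexity thus exceeds every power of $\log p$ and stays below every power of $p$. We also give a confidence ball that is valid for all sub-Gaussian distributions in the model. When $s$ lies between $\log p$ and a power of $\log p$, it yields a test of diagonality with sample size $\exp((\log p)^{1/2+o(1)})$, and the exponent $1/2$ is optimal.
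\end{abstract}

\section{Introduction}
\subsection{Background and problem}
Principal component analysis (PCA) describes a distribution through the eigenvalues and eigenvectors of its covariance matrix. We observe independent and identically distributed vectors $X^1,\dots,X^n\in\R^p$ with mean zero and covariance matrix
$$\Sigma_0=\sum_{j=1}^p\Lambda_ju_ju_j^T,\qquad \Lambda_1\ge\dots\ge\Lambda_p\ge0,$$
where $u_1,\dots,u_p$ are orthonormal. When $p\gg n$, the sample covariance matrix $\hat\Sigma:=n^{-1}\sum_iX^i(X^i)^T$ does not estimate this eigenstructure consistently. Sparsity repairs the problem at the top of the spectrum \citep{jl}. If $u_1$ has at most $s$ non-zero entries, $\Lambda_1$ is bounded and $\Lambda_1-\Lambda_2$ is bounded away from zero, then $n\gg s\log p$ observations suffice to estimate $u_1$ \citep{vl12}.

\cite{jvdg} construct confidence intervals for the first loadings vector and for $\Lambda_1$. The remaining eigenvectors enter their work in two places. The asymptotic variance of their estimator is a sum over all eigenvectors, and they remark that one would need $p\ll n$ to estimate these together. They also assume that the inverse Hessian of the population risk is sparse. They verify this in a model with $r$ spikes, each $s$-sparse, where the rows of the inverse Hessian have at most $rs+1$ non-zero entries. This bound is of no use when there are many components.

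Both points lead to one question: \emph{if every principal component is sparse, how many observations does the entire eigenstructure require?} We study the model
$$\A(s):=\Big\{\sum_{j=1}^p\Lambda_ju_ju_j^T:\ \Lambda_j\in[0,2],\ \ u_1,\dots,u_p\text{ orthonormal},\ \ \max_j\|u_j\|_0\le s\Big\}.$$
The bound $2$ only fixes the scale. If eigenvalues are repeated, the definition asks for one sparse eigenbasis.

There are good reasons to expect an answer that is polynomial in $s$ and $\log p$. The model has about $s$ parameters per variable. The extreme eigenvalues are attained on $s\times s$ submatrices. Finally, the usual obstacle to estimation in spectral norm, a dense spike added to the identity, is excluded. We show that this expectation is wrong.

\subsection{Outline of methodology, results and contributions}
Our main result, Theorem \ref{lower}, is a lower bound. For Gaussian data and large $s$ and $p$, the minimax error over $\A(s)$ is at least of order
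\begin{equation}\label{intro.rate}
\min\Big\{1,\ \exp\big(c\sqrt{\min(s,\log p)}\big)\sqrt{\frac{\log p}{n}}\Big\},
\end{equation}
both in spectral norm and for the largest error among the eigenvalues. In particular, consistency fails when $s$ and $\log p$ are large multiples of $\log^2n$, far inside the range $s=o(\sqrt n/\log p)$ in which inference on the first component is usually studied. In that regime, a $1$-sparse eigenvector with a constant eigenvalue gap cannot be located, even if all eigenvalues are known.

The proof rests on an explicit projection matrix. It has an $s$-sparse eigenbasis and off-diagonal entries below $e^{-c\sqrt s}$, yet it lies at a constant distance from all diagonal matrices. We build it by repeatedly amplifying a correlation that is spread over many entries. Each repetition multiplies the correlation by a constant, but only adds to the sparsity.

We complement this with two upper bounds. Theorem \ref{thresh} treats sub-Gaussian data. It shows that thresholding has error of order at most $s2^s\sqrt{\log p/n}$, whatever the number of spikes, and it gives a confidence ball whose radius is computed from the data and $s$. For $s$ between $\log p$ and a power of $\log p$, the resulting test of diagonality shows that the square root in the exponent of our lower bound for testing is exact (Corollary \ref{test}). Theorem \ref{multi} treats Gaussian data with $s=\mathcal O(\log p)$, where $\Sigma_0$ can have dense rows that thresholding does not see. A multi-stage estimator then reaches any fixed accuracy from $n=p^{\delta}$ observations, for every fixed $\delta>0$. Proposition \ref{lq} shows that this fails if exact sparsity is replaced by a bound on $\ell_q$-norms.

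For estimation, our upper and lower bounds do not match. They show that at $s\asymp\log p$ the sample complexity lies strictly between polylogarithmic and polynomial growth in $p$, but they do not give its exact order.

\subsection{Related literature}
Minimax rates for sparse eigenvectors were obtained by \cite{vl12} and \cite{bjnp}, and for sparse principal subspaces in Frobenius norm by \cite{cmw13} and \cite{vl13}. The last paper includes subspaces with an orthonormal basis of individually sparse vectors, which is the notion of sparsity used here. The closest result in spectral norm is due to \cite{cmw15}. For a spiked matrix with bounded spikes jointly supported on $k$ variables, they obtain the rate $\sqrt{k\log(ep/k)/n}$. In our model $k$ can equal $p$. \cite{kstz} show that deflation can destroy the sparsity of later components. This is an obstacle for a class of algorithms, while our lower bound holds for all estimators.

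Sparse eigenbases underlie several methods, including treelets \citep{lnw}, the sparse matrix transform \citep{cb} and the estimator of \cite{sg}. We are not aware of earlier minimax bounds in spectral norm for the full model $\A(s)$. Thresholding for covariance matrices with sparse \emph{rows} was analysed by \cite{bl}, \cite{ek} and \cite{cz}, and our estimator in Theorem \ref{thresh} is of that standard kind. Tests based on the largest off-diagonal entry are also standard \citep{cj}.

Our proofs borrow several ideas. The mixture argument follows \cite{br} and \cite{cmw15}. The amplification uses the known fact that deleting one entry of a $2\times2$ matrix can increase its norm by the factor $2/\sqrt3$ \citep{acn}. Lemma \ref{abs} is an elementary property of sums of sparse rank-one matrices, a class studied by \cite{bcpt}, and Lemma \ref{kraft} uses the counting argument of \cite{hansel}. Theorem \ref{multi} combines approximate inclusion--exclusion \citep{ln,kls}, Maurey's sampling argument \citep{pisier} and minimum distance estimation \citep{yatracos}.

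\subsection{Organization of the paper}
Section \ref{sec.prelim} contains deterministic results on sparse eigenbases, including the construction behind the lower bound. Section \ref{sec.main} describes the estimators and states the main results. Section \ref{sec.disc} discusses what remains open, and Section \ref{sec.proofs} contains the proofs.

\subsection{Notation}
For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $\|A\|_\infty:=\max_{i,j}|A_{ij}|$. The matrix of absolute values is $|A|$, the entrywise product is $A\circ B$, and $\langle A,B\rangle:=\operatorname{tr}(A^TB)$. We use repeatedly that $\|A\|\le\|B\|$ when $|A|\le B$ entrywise. For an integer $r\ge1$, let $\|A\|_{(r)}$ be the average of the $r$ largest singular values, padded with zeros if necessary. This is a norm, and $\|A\|_{(1)}=\|A\|$. We write $[d]:=\{1,\dots,d\}$, and $e_i$ is the $i$-th unit vector. A positive sequence is $p^{o(1)}$ if its logarithm divided by $\log p$ tends to zero.

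\section{Preliminaries}\label{sec.prelim}
\subsection{Sparse eigenbases and the Haar matrix}

\begin{lemma}\label{abs}
If the columns of $A$ have at most $t$ non-zero entries and its rows have Euclidean norm at most $\rho$, then $\||A|\|\le\rho\sqrt t$. In particular, a symmetric matrix $\Sigma$ with an $s$-sparse orthonormal eigenbasis satisfies $\||\Sigma|\|\le s\|\Sigma\|$.
\end{lemma}

The model limits the number of variables in a component. Orthogonality then limits the number of components that share a variable, but only exponentially.

\begin{lemma}\label{kraft}
In an orthonormal family of $s$-sparse vectors, at most $2^{s-1}$ vectors are non-zero at any given coordinate. Hence a matrix with an $s$-sparse orthonormal eigenbasis has at most $s2^{s-1}$ non-zero entries in each row.
\end{lemma}

When $\Lambda_1>\Lambda_2$, the inverse Hessian in \cite{jvdg} is $(\Lambda_1I-\Sigma_0+2\Lambda_1u_1u_1^T)^{-1}$, which has the same eigenvectors as $\Sigma_0$. Lemma \ref{kraft} therefore bounds its sparsity independently of the number of spikes.

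For $m=2^\ell$, let $H$ be the $m\times m$ Haar matrix, with rows ordered from coarse to fine. It is orthogonal and its first row is constant. Each column has $\ell+1$ non-zero entries, namely $m^{-1/2}$ in the first row and $\pm2^{j/2}m^{-1/2}$ for $j=0,\dots,\ell-1$. Its columns attain the bound $2^{s-1}$ of Lemma \ref{kraft}.

\begin{example}\label{haar}
For an orthogonal $m\times m$ matrix $F$, let
$$\Sigma_F:=\frac54I+\frac14\begin{pmatrix}0&F^T\\F&0\end{pmatrix}.$$
The eigenvalues are $1$ and $3/2$, with eigenvectors $(e_x,\pm Fe_x)/\sqrt2$ for $x\in[m]$. Thus $\Sigma_H\in\A(\ell+2)$ with $p=2m$. One of its rows has $m$ off-diagonal entries equal to $m^{-1/2}/4$. They lie below the noise level when $n\ll p$, and setting them to zero costs $1/4$ in spectral norm.
\end{example}

\subsection{Entries versus spectrum}
For a general $p\times p$ matrix, the spectral norm can exceed the largest entry by a factor $p$. A sparse eigenbasis gives a much smaller factor. Define
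$$\kappa(t):=2t^{3/2}\exp\big(\sqrt{\log p\,\log(4t)}\big).$$
For a symmetric matrix $S$, let $b(S)$ be one plus the largest number of non-zero off-diagonal entries in a column.

\begin{lemma}\label{rigid}
Let $p\ge2$ and $\Sigma\in\A(s)$. Every symmetric matrix $S$ satisfies
$$\|\Sigma-S\|\le\kappa\big(s\,b(S)\big)\,\|\Sigma-S\|_\infty.$$
\end{lemma}

The next lemma shows that a factor of the form $\exp(c\sqrt{\log p})$ is necessary, already for diagonal $S$ and $s\asymp\log p$.

\begin{lemma}\label{construct}
There are universal constants $g>0$, $C_1$ and $\ell_0$ with the following property. For every integer $\ell\ge\ell_0$ there is an orthogonal projection $P\in\R^{d\times d}$, with $d\le\exp(C_1\ell^2)$, such that
\begin{itemize}
\item[(i)] $P$ has an orthonormal eigenbasis of vectors with at most $C_1\ell^2$ non-zero entries;
\item[(ii)] $|P_{ij}|\le2^{-\ell/2}$ for all $i\ne j$;
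\item[(iii)] $\mu:=P_{11}\in[g,1/4]$, and for every $i\ge2$, either $P_{ii}\le\mu-g$ or $P_{ii}\ge3/4$.
\end{itemize}
\end{lemma}

Judged entry by entry, $e_1$ appears to be an eigenvector of $P$ with an isolated eigenvalue $\mu$. In fact, the only eigenvalues of $P$ are $0$ and $1$.

\section{Main results}\label{sec.main}
\subsection{Methodology}
The first procedure is soft thresholding, together with an error bound suggested by Lemma \ref{rigid}.

\begin{algo}[Thresholding with a confidence ball]\label{alg1}
\emph{Input:} the data, $s$ and a threshold $\lambda$.
\begin{enumerate}
\item Set $\tilde\Sigma_{ij}:=\operatorname{sign}(\hat\Sigma_{ij})(|\hat\Sigma_{ij}|-\lambda)_+$.
\item Set $\hat\rho:=2\lambda\,\kappa\big(s\,b(\tilde\Sigma)\big)$.
\end{enumerate}
\emph{Output:} $\tilde\Sigma$ and the ball $\{\Sigma:\|\Sigma-\tilde\Sigma\|\le\hat\rho\}$.
\end{algo}

Example \ref{haar} shows that entries below the noise level cannot always be discarded. The second procedure recovers their effect from the orthogonality constraints. It works in stages, and each stage reduces the number of directions in which the error may still be large.

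Given a matrix $A$ and $r\ge1$, the singular value decomposition provides a \emph{norming matrix} $N$ such that
\begin{equation}\label{norming}
\begin{gathered}
\langle A,N\rangle=\|A\|_{(r)},\qquad|\langle B,N\rangle|\le\|B\|_{(r)}\ \text{ for all }B,\\
\|N\|\le r^{-1},\qquad\|N\|_F\le r^{-1/2}.
\end{gathered}
\end{equation}

\begin{algo}[Multi-stage estimator]\label{alg2}
\emph{Input:} the data, $s$, integers $r_0>\dots>r_{\bar t}=1$ and radii $\eps_0,\dots,\eps_{\bar t}$.

Split the sample into $\bar t$ parts of size $\lfloor n/\bar t\rfloor$, with sample covariance matrices $\hat\Sigma^1,\dots,\hat\Sigma^{\bar t}$. Set $\Sigma^{(0)}:=I$. For $t=1,\dots,\bar t$:
\begin{enumerate}
\item Let $\mathcal K_t:=\{\Sigma\in\A(s):\|\Sigma-\Sigma^{(t-1)}\|_{(r_{t-1})}\le\eps_{t-1}\}$.
\item Cover $\mathcal K_t$ by as few $\|\cdot\|_{(r_t)}$-balls of radius $\eps_t/6$ as possible. Let $\mathcal N_t$ contain one norming matrix, with $r=r_t$, for each difference of two centres.
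\item Let $\Sigma^{(t)}$ minimize $\max_{N\in\mathcal N_t}|\langle\hat\Sigma^t-\Sigma,N\rangle|$ over the compact set $\mathcal K_t$.
\end{enumerate}
\emph{Output:} $\check\Sigma:=\Sigma^{(\bar t)}$.
\end{algo}

Algorithm \ref{alg1} takes $\mathcal O(np^2)$ operations. Algorithm \ref{alg2} involves exhaustive search, and serves to show what is statistically possible.

\subsection{Theoretical results}\label{sec.theory}
We write $\PP_\Sigma$ for the law of $n$ independent $\mathcal N(0,\Sigma)$ observations, and $g$ for the constant of Lemma \ref{construct}.

\begin{theorem}\label{lower}
There are universal constants $c>0$ and $L_0$ such that the following holds. Suppose that $L:=\min(s,\log p)\ge L_0$, and let
$$\omega:=\min\Big\{\frac12,\ e^{c\sqrt L}\sqrt{\frac{\log p}{n}}\Big\}.$$
Then $\A(s)$ contains a diagonal matrix $D$ and a finite family $\mathcal F$, all with spectrum in $[1,3/2]$, with the properties below. The matrices in $\mathcal F$ have identical eigenvalues, and each lies at spectral distance at least $g\omega$ from every diagonal matrix.
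\begin{itemize}
\item[(a)] For all estimators $\bar\Sigma$ and $\bar\Lambda_1,\dots,\bar\Lambda_p$,
\begin{align*}
\max_{\Sigma\in\mathcal F\cup\{D\}}\PP_\Sigma\big(\|\bar\Sigma-\Sigma\|\ge g\omega/2\big)&\ge1/3,\\
\max_{\Sigma\in\mathcal F\cup\{D\}}\PP_\Sigma\big(\max_j|\bar\Lambda_j-\Lambda_j(\Sigma)|\ge g\omega/2\big)&\ge1/3.
\end{align*}
\item[(b)] There is an index $j$ such that, throughout $\mathcal F$, the eigenvalue $\Lambda_j$ is simple, its distance to the other eigenvalues is at least $g\omega$, and $u_j$ is $1$-sparse. Every estimator $\bar u$ satisfies
$$\max_{\Sigma\in\mathcal F}\PP_\Sigma\big(\min_\pm\|\bar u\pm u_j(\Sigma)\|_2\ge1/\sqrt2\big)\ge1/3.$$
\item[(c)] For every test of $D$ against $\mathcal F$, the type I error and the largest type II error add up to at least $0.9$. Every confidence set with coverage at least $0.9$ over $\mathcal F\cup\{D\}$ has spectral diameter at least $g\omega$ with $\PP_D$-probability at least $0.7$.
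\end{itemize}
\end{theorem}

We have $\omega=1/2$ as long as $n\le4e^{2c\sqrt L}\log p$. Taking $s\asymp\log p$ rules out every sample size that is polynomial in $s$ and $\log p$. We now turn to upper bounds.

\begin{condition}[Sub-Gaussian design]\label{subg}
For some $\sigma>0$ and all unit vectors $v\in\R^p$, it holds that $\mathbb E\exp((v^TX^1)^2/\sigma^2)\le2$.
\end{condition}

Gaussian data with $\Sigma_0\in\A(s)$ satisfy this with $\sigma^2=16/3$.

\begin{theorem}\label{thresh}
Assume Condition \ref{subg}, $\Sigma_0\in\A(s)$ and $2\le p\le e^n$. Run Algorithm \ref{alg1} with $\lambda=C_0\sigma^2\sqrt{\log p/n}$, where $C_0$ is a sufficiently large universal constant. With probability at least $1-1/p$, the following statements hold together:
\begin{itemize}
\item[(a)] $\|\tilde\Sigma-\Sigma_0\|\le s2^s\lambda$ and $p^{-1}\|\tilde\Sigma-\Sigma_0\|_F^2\le4s\lambda$;
\item[(b)] $\|\tilde\Sigma-\Sigma_0\|\le\hat\rho$ and $\hat\rho\le2\lambda\,\kappa(s\,b(\Sigma_0))$.
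\end{itemize}
\end{theorem}

By the second bound in (a) and the Hoffman--Wielandt inequality, $n\gg s^2\log p$ observations estimate the eigenvalues well \emph{on average}. The price in Theorem \ref{lower} is paid for getting all of them right.

By Weyl's inequality, (b) gives simultaneous confidence intervals $\Lambda_j(\tilde\Sigma)\pm\hat\rho$ for all $p$ eigenvalues. Their coverage needs no sparsity of the rows of $\Sigma_0$. Their length is at most $p^{o(1)}/\sqrt n$ when $s\,b(\Sigma_0)=p^{o(1)}$ and $\sigma$ is bounded. For $s$ between $\log p$ and a power of $\log p$, the radius at a diagonal matrix is $n^{-1/2}\exp((\log p)^{1/2+o(1)})$. Theorem \ref{lower}(c) shows that the exponent of $\log p$ cannot be lowered. For tests, this reads as follows.

\begin{corollary}\label{test}
Fix $a>1$ and let $\log p\le s\le(\log p)^a$. For Gaussian data with $\Sigma_0\in\A(s)$, consider testing that $\Sigma_0$ is diagonal, against the alternative that its spectral distance to the diagonal matrices is at least $g/2$. The smallest sample size at which both error probabilities can be kept below $1/3$ is
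$$\exp\big((\log p)^{1/2+o(1)}\big),\qquad p\to\infty.$$
\end{corollary}

The spectral bound in Theorem \ref{thresh}(a) is of no use when $s\ge\log_2p$ and $n\le p$. To cover logarithmic sparsity, we bound the local entropy of the model. The point of the next lemma is that the cost of describing a perturbation of approximate rank $r$ does not grow polynomially with $p$.

\begin{lemma}\label{entropy}
Fix $a>0$ and let $s=\lfloor a\log p\rfloor$. For every sequence $\eps'\in(0,1)$ with $\eps'=p^{o(1)}$, there are sequences $\eps\in(0,1)$ and $G\ge1$, both $p^{o(1)}$, such that the following holds for large $p$. For all $\Sigma'\in\A(s)$ and all integers $r\ge r'\ge1$, the set
$$\{\Sigma\in\A(s):\|\Sigma-\Sigma'\|_{(r)}\le\eps\}$$
can be covered by $\exp(Gr^2/r')$ balls of radius $\eps'$ in the norm $\|\cdot\|_{(r')}$.
\end{lemma}

\begin{theorem}\label{multi}
Fix $a>0$ and $\delta,\epsilon\in(0,1)$. Suppose that $s\le a\log p$ and $n\ge p^\delta$. The inputs of Algorithm \ref{alg2} can be chosen, depending only on $(a,\delta,\epsilon,p)$, so that
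$$\sup_{\Sigma_0\in\A(s)}\PP_{\Sigma_0}\big(\|\check\Sigma-\Sigma_0\|>\epsilon\big)\to0,\qquad p\to\infty.$$
\end{theorem}

By the inequalities of Weyl and Davis--Kahan, this covers at once all eigenvalues, and all eigenvectors whose eigenvalue gap is bounded away from zero.

For the first component, the theory under exact sparsity extends smoothly to $\ell_q$-balls \citep{vl12}. For the entire eigenstructure it does not.

\begin{proposition}\label{lq}
For $q\in(0,1]$ there are constants $R_q$ and $c'>0$ with the following property. If $n\le c'p^{q/(2-q)}$, then for every estimator $\bar\Sigma$ there is a matrix $\Sigma$ with eigenvalues in $\{1,3/2\}$ and an orthonormal eigenbasis satisfying $\max_j\|u_j\|_q^q\le R_q$, such that $\PP_\Sigma(\|\bar\Sigma-\Sigma\|\ge1/5)\ge1/2$.
\end{proposition}

\section{Discussion}\label{sec.disc}
Guarantees for sparse PCA with several components usually depend on their number, or on the size of their joint support. Theorem \ref{lower} shows that in spectral norm this dependence cannot be replaced by a polynomial in the sparsity of the individual components and $\log p$. The difficulty comes from variables with small loadings on very many components. If every variable loads on at most $t$ components, the proof of Theorem \ref{thresh}(a) gives the error $2st\lambda$.

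Several questions remain. For fixed large $s$, the constant in front of the rate $\sqrt{\log p/n}$ lies between multiples of $e^{c\sqrt s}$ and $s2^s$, and we do not know its order. Theorem \ref{multi} gives no rate and no efficient algorithm. We also do not know whether it extends to $s=\log^2p$. Finally, when $p$ is polynomial in $n$, the factor in \eqref{intro.rate} is $n^{o(1)}$, so our lower bound does not exclude consistency there.

\section{Proofs}\label{sec.proofs}
\subsection{Proofs for Section \ref{sec.prelim}: Sparse eigenbases}
\subsubsection{Bounds on the spectral norm}

\begin{proof}[Proof of Lemma \ref{abs}]
By the Cauchy--Schwarz inequality,
$$\||A|^Tx\|_2^2=\sum_k\Big(\sum_i|A_{ik}|x_i\Big)^2\le t\sum_ix_i^2\sum_kA_{ik}^2\le t\rho^2\|x\|_2^2.$$
If $\Sigma=U\Lambda U^T$, then $|\Sigma|\le\|\Sigma\|\,|U||U|^T$ entrywise, and the rows of $U$ are unit vectors.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kraft}]
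Take the vectors that are non-zero at coordinate $i$, with signs chosen to make this entry positive. Any two of them are orthogonal, so they have opposite signs at some other coordinate. Draw independent uniform signs $\xi_j$, $j\ne i$. For each vector, consider the event that $\xi$ agrees with its signs on the rest of its support. These events are disjoint and each has probability at least $2^{1-s}$. This proves the first claim. Row $i$ of the matrix is a linear combination of these vectors, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rigid}]
Write $\Sigma=U\Lambda U^T$ with $s$-sparse columns. Put $E:=\Sigma-S$, $t:=s\,b(S)$, $\tau:=\|E\|_\infty$ and $\theta:=\max_i\|Ee_i\|_2$. We may assume that $E\ne0$. The columns of $EU=U\Lambda-SU$ are $t$-sparse, and row $i$ has norm $\|Ee_i\|_2$. For a set $R$ of rows, Lemma \ref{abs} gives
\begin{equation}\label{dom}
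\|E_{R,\cdot}\|\le\sqrt t\max_{i\in R}\|Ee_i\|_2,\qquad\||E|\|\le\||EU|\|\,\||U|\|\le t\theta.
\end{equation}
Let $\rho_j:=\theta(4t)^{-j/2}$ and $R_j:=\{i:\|Ee_i\|_2\ge\rho_j\}$, so that $R_0$ is not empty. By \eqref{dom}, the part of any column of $E$ outside $R_{j+1}$ has norm at most $\sqrt t\rho_{j+1}=\rho_j/2$. Hence
$$\tfrac34\rho_j^2|R_j|\le\sum_{i\in R_j}\sum_{l\in R_{j+1}}E_{li}^2\le\tau\sum_{i\in R_j}\sum_{l\in R_{j+1}}|E_{li}|\le\tau t\theta\sqrt{|R_j||R_{j+1}|}.$$
That is, $\sqrt{|R_{j+1}|/|R_j|}\ge(3\theta/\tau)(4t)^{-j-1}$. We multiply over $j=0,\dots,J-1$ and use $|R_J|\le p$ to obtain
$$3\theta/\tau\le p^{1/(2J)}(4t)^{(J+1)/2}.$$
For $J=\lceil\sqrt{\log p/\log(4t)}\rceil$, the right side is at most $4t\exp(\sqrt{\log p\log(4t)})$. Finally, $\|E\|\le\sqrt t\theta$ by \eqref{dom}.
\end{proof}

\subsubsection{The construction}
Fix $m=2^\ell$ and $\tau:=m^{-1/2}$. We maintain a large projection with small off-diagonal entries. It acts on a few constant vectors as a small matrix, the core, whose entries need not be small.

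\begin{definition}
A \emph{configuration} of dimension $d$ and load $t$ consists of an orthogonal projection $P\in\R^{d\times d}$, an orthonormal eigenbasis $U$ of $P$, disjoint blocks $B_1,\dots,B_k\subset[d]$ with $k\le4$, and a symmetric $k\times k$ \emph{core} $M$. Each block has size $1$ or $m$, and $w_a$ denotes the constant positive unit vector in $\R^{B_a}$. Coordinates outside the blocks are called \emph{free}. We require:
\begin{itemize}
\item[(C1)] $P_{B_aB_a}=M_{aa}I$, and $P_{B_aB_b}=M_{ab}w_aw_b^T$ for $a\ne b$.
\item[(C2)] For free $j$, the vector $P_{B_a,j}$ is orthogonal to $w_a$ and has norm at most $\tau$.
\item[(C3)] $|P_{ij}|\le\tau$ for all $i\ne j$.
\item[(C4)] Each column of $U$ has at most one non-zero entry in each block, and at most $t$ non-zero free entries.
\end{itemize}
\end{definition}

Two operations are immediate. The direct sum of two configurations with two blocks each is a configuration whose core is the direct sum of the cores. Conversely, if the core is a direct sum of two $2\times2$ matrices, we may declare the two blocks of one summand free, which increases the load by at most $2$. The third operation diagonalizes a principal submatrix of the core.

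\begin{lemma}\label{move}
Take a configuration, a set $\I\subset[k]$ and an orthogonal $k\times k$ matrix $O$ that acts only on the indices in $\I$. Let $M':=OMO^T$. Assume that $M'_{\I\I}$ is diagonal and that
\begin{equation}\label{small}
|M'_{ab}|\le\tau|B_b|^{1/2}\qquad\text{for }a\in\I,\ b\notin\I.
\end{equation}
\begin{itemize}
\item[(i)] There is a $d\times d$ orthogonal projection $\bar P$ with off-diagonal entries at most $\tau$ in absolute value and a $(t+4\ell+4)$-sparse orthonormal eigenbasis. It has one diagonal entry $M'_{aa}$ for each $a\in\I$, and its other diagonal entries occur on the diagonal of $P$.
\item[(ii)] There is a configuration with dimension $md$, load $t+4\ell$ and core $M'$, whose diagonal takes the same values as that of $\bar P$. Its blocks indexed by $\I$ have size $m$, and the others keep their size.
\end{itemize}
\end{lemma}

\begin{proof}
Applying an orthogonal matrix $V$ means replacing $(P,U)$ by $(VPV^T,VU)$.

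(i) Inside each block $B_a$ with $a\in\I$, apply the Haar matrix (or nothing, if $|B_a|=1$). This sends $w_a$ to a coordinate vector, whose index we call $h_a$. Declare the other coordinates of $B_a$ free. Then apply $O$ to the coordinates $h_a$, $a\in\I$, and call the result $\bar P$.

By (C1), a newly free coordinate from $B_a$ has diagonal entry $M_{aa}$. Its off-diagonal entries vanish except at the old free coordinates, where they are at most $\tau$ by (C2). By (C1) and (C2), the coordinate $h_a$ has zero entries at all free coordinates. Its entries at the coordinates $h_{a'}$ are $M'_{aa'}$, and its entries on a block $B_b$ with $b\notin\I$ equal $M'_{ab}|B_b|^{-1/2}$. All other entries are unchanged. The assumptions now give the claims about the entries of $\bar P$. Each eigenvector has gained at most $\ell$ free entries for each $a\in\I$, and it has at most $k$ entries that are not free.

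(ii) Take the direct sum of $m$ copies of $\bar P$ and of its eigenbasis, with coordinates $(x,i)\in[m]\times[d]$. Let $B:=\bigcup_{b\notin\I}B_b$. For each $i\in B$, apply $H$ to the coordinates $(x,i)$, $x\in[m]$. The resulting projection has entries
\begin{equation}\label{entries}
P'_{(x,i),(y,j)}=\begin{cases}1\{x=y\}\,\bar P_{ij}&\text{if }i,j\in B\text{ or }i,j\notin B,\\H_{xy}\bar P_{ij}&\text{if }i\in B,\ j\notin B.\end{cases}
\end{equation}
This gives (C3) and the claim about the diagonal. The new blocks are $B'_a:=[m]\times\{h_a\}$ for $a\in\I$, and $B'_b:=\{1\}\times B_b$ for $b\notin\I$. Since $H_{1y}=m^{-1/2}$ and $M'_{\I\I}$ is diagonal, \eqref{entries} gives (C1) with core $M'$.

For (C2), there are two kinds of free coordinates.
\begin{itemize}
\item Let $x\ne1$ and $i\in B_b$ with $b\notin\I$. The column $(x,i)$ vanishes on the new blocks not indexed by $\I$. On $B'_a$ with $a\in\I$, it equals $M'_{ab}|B_b|^{-1/2}$ times row $x$ of $H$. This is orthogonal to constants and has norm at most $\tau$ by \eqref{small}.
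\item Let $j$ be free in $\bar P$. The column $(y,j)$ vanishes on $B'_a$ for $a\in\I$. On $B'_b$ with $b\notin\I$, it equals $m^{-1/2}\bar P_{B_b,j}$, which satisfies (C2).
\end{itemize}
For (C4), each eigenvector starts in one copy, so it has at most one entry in $B'_a$ for $a\in\I$. For $b\notin\I$, its entry in $B_b$ becomes one entry in $B'_b$ and $\ell$ free entries. Together with (i), the load has grown by at most $k\ell\le4\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{construct}]
Let $M(\theta)$ be the $2\times2$ projection onto $(\cos\theta,\sin\theta)^T$. Start with $P=M(\tau)$ and two blocks of size one. Apply Lemma \ref{move}(ii) with $O=I$, first with $\I=\{1\}$ and then with $\I=\{2\}$. Condition \eqref{small} holds because $|M(\tau)_{12}|\le\tau$. We obtain a configuration with core $M(\tau)$ and blocks of size $m$. From now on \eqref{small} is automatic, since every core is a projection and $\tau\sqrt m=1$.

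\emph{One round.} Suppose that the core is $M(\theta)$ with $\theta$ small. Take the direct sum of two copies, with the pairs of indices $(1,3)$ and $(2,4)$. We make four moves, using Lemma \ref{move}(ii).

First take $\I=\{3,4\}$. The submatrix $M_{\I\I}$ is $\sin^2\theta\,I$, so every rotation is allowed. Choose it so that the core becomes
$$\begin{pmatrix}\cos^2\theta\,I&\sin\theta\cos\theta\,Q\\\sin\theta\cos\theta\,Q^T&\sin^2\theta\,I\end{pmatrix},\qquad Q:=\frac1{\sqrt3}\begin{pmatrix}1&-\sqrt2\\\sqrt2&1\end{pmatrix}.$$
Second, take $\I=\{1,3\}$. This submatrix is diagonalized by the rotation through the small angle $\psi$ with $\tan2\psi=3^{-1/2}\tan2\theta$. The rotation is $I+3^{-1/2}\theta(e_1e_3^T-e_3e_1^T)+\mathcal O(\theta^2)$, so the new core is
$$\begin{pmatrix}I&\theta Q_0\\\theta Q_0^T&0\end{pmatrix}+\mathcal O(\theta^2),\qquad Q_0:=\frac1{\sqrt3}\begin{pmatrix}0&-\sqrt2\\\sqrt2&1\end{pmatrix}.$$
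Since $\|Q_0\|_F^2=5/3$ and $\det Q_0=2/3$, the singular values of $Q_0$ are $2/\sqrt3$ and $1/\sqrt3$.

The core is an exact projection of rank two. For small $\theta$, its range is the graph $\{(x,Zx):x\in\R^2\}$ of a matrix $Z=\theta Q_0^T+\mathcal O(\theta^2)$. Write its singular value decomposition as $O_2ZO_1^T=\diag(\tan\theta',\tan\theta'')$, where
$$\theta'=\frac{2\theta}{\sqrt3}+\mathcal O(\theta^2),\qquad\theta''=\frac{\theta}{\sqrt3}+\mathcal O(\theta^2).$$
Conjugation by $O_1\oplus O_2$ turns the core into the direct sum of $M(\theta')$ on $(1,3)$ and $M(\theta'')$ on $(2,4)$. In particular, $O_1$ diagonalizes the submatrix on $\{1,2\}$, and $O_2$ diagonalizes the submatrix on $\{3,4\}$. These are the third and fourth moves. Finally, declare the blocks $2$ and $4$ free. The core is now $M(\theta')$.

The round multiplies the dimension by $2m^4$ and adds at most $16\ell+2$ to the load. The angles $\theta'$ and $\theta''$ depend only on $\theta$. So there is a universal $\theta_*\le1/10$ such that
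$$1.1\,\theta\le\theta'\le1.2\,\theta\quad\text{and}\quad\theta''\le\theta\qquad\text{for }0<\theta\le\theta_*.$$

\emph{Iteration.} Choose $\ell_0$ so that $\tau\le\theta_*$. Successive rounds give angles $\theta_0=\tau,\theta_1,\theta_2,\dots$. Let $J$ be the first index with $\theta_J>\theta_*$. Then $1\le J\le5\ell$ and $\theta_J\le1.2\,\theta_*$. In the fourth move of round $J$, use part (i) of Lemma \ref{move} in place of part (ii), and let $P$ be the resulting projection. Its dimension is at most $2m^2(2m^4)^J\le\exp(C_1\ell^2)$, its eigenbasis is $C_1\ell^2$-sparse, and its off-diagonal entries are at most $\tau=2^{-\ell/2}$ in absolute value.

It remains to list the diagonal entries. We started with $\cos^2\theta_0$ and $\sin^2\theta_0$. In a round with input $\theta$, the first move creates no new value. The second creates the two eigenvalues of a matrix with diagonal $(\cos^2\theta,\sin^2\theta)$, so one is at least $\cos^2\theta$ and the other is at most $\sin^2\theta$. The third creates $\cos^2\theta'$ and $\cos^2\theta''$, and the fourth creates $\sin^2\theta'$ and $\sin^2\theta''$. Hence one diagonal entry of $P$ equals $\mu:=\sin^2\theta_J\le1/4$, and we give it the index $1$. Every other diagonal entry is at most $\sin^2\theta_{J-1}$ or at least $\cos^2\theta_J\ge3/4$. Property (iii) follows with
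$$g:=\min\{\sin^2\theta-\sin^2(\theta/1.1):\theta_*\le\theta\le1.2\,\theta_*\}>0.\qedhere$$
\end{proof}

\subsection{Proofs for Section \ref{sec.theory}}
\subsubsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $P$ from Lemma \ref{construct} with $\ell:=\lfloor\sqrt{L/(10C_1)}\rfloor$. Then $s_1:=C_1\ell^2\le s$ and $d\le p^{1/10}$. Put $\tau:=2^{-\ell/2}$ and $K:=\lceil p^{4/5}\rceil$.

\emph{The family.} For $L_0$ large, we can label $2+(d-1)K$ of the $p$ variables by $1$, $2$ and the pairs $(i,x)$ with $2\le i\le d$ and $x\in[K]$. Let $D$ be diagonal, with entry $1+\omega\mu$ at the variables $1$ and $2$, entry $1+\omega P_{ii}$ at $(i,x)$, and entry $1$ elsewhere. For $h\in\{1,2\}$ and $z=(z_2,\dots,z_d)\in[K]^{d-1}$, obtain $\Sigma_{h,z}$ from $D$ by replacing the submatrix on the variables $h,(2,z_2),\dots,(d,z_d)$ with $I+\omega P$. Let $\mathcal F$ be the set of these matrices.

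Each $\Sigma_{h,z}$ is the direct sum of $I+\omega P$ and a diagonal matrix. So it belongs to $\A(s)$, and its spectrum does not depend on $(h,z)$. The vector $e_{3-h}$ is an eigenvector with eigenvalue $1+\omega\mu$. By Lemma \ref{construct}(iii), all other eigenvalues are at distance at least $g\omega$ from this value. Since $D$ has this eigenvalue twice, the ordered eigenvalues of $D$ and $\Sigma_{h,z}$ differ by at least $g\omega$ at some index. Since $P^2=P$, the off-diagonal part of column $h$ of $\Sigma_{h,z}$ has norm $\omega\sqrt{\mu(1-\mu)}\ge g\omega$. This bounds the distance to the diagonal matrices from below.

\emph{The mixtures.} Let $\mathbb Q_h$ be the average of $\PP_{\Sigma_{h,z}}$ over $z$. Put $A_z:=D^{-1/2}\Sigma_{h,z}D^{-1/2}-I$. Then $\|A_z\|\le\omega\|P-\diag P\|\le1/2$. By Lemma \ref{prob}(iii), for independent uniform $z$ and $z'$,
$$1+\chi^2(\mathbb Q_h,\PP_D)=\mathbb E\det(I-A_zA_{z'})^{-n/2}.$$
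Let $S$ be the set of variables used by both $z$ and $z'$, and let $\Pi$ be the coordinate projection onto $S$. Then $|S|=1+Z$, where $Z$ is binomial with parameters $d-1$ and $1/K$. We have $A_zA_{z'}=A_z\Pi A_{z'}$ and $A_{z'}A_z=A_{z'}\Pi A_z$, and also $\Pi A_z\Pi=\Pi A_{z'}\Pi=:A$. Therefore
$$\det(I-A_zA_{z'})=\det(I-\Pi A_{z'}A_z\Pi)=\det(I-A^2)\ge\exp(-2\|A\|_F^2).$$
If $Z=0$, then $A=0$. Otherwise, Lemma \ref{abs} and Lemma \ref{construct}(ii) give
$$\|A\|_F^2\le\omega^2\tau\,\||P|\|\,|S|\le2\omega^2\tau s_1Z.$$
If $c$ is small and $L_0$ is large, then
$$2n\omega^2\tau s_1\le2C_1\ell^22^{-\ell/2}e^{2c\sqrt L}\log p\le\tfrac25\log p.$$
It follows that
$$1+\chi^2(\mathbb Q_h,\PP_D)\le\mathbb E\,p^{2Z/5}\le(1+p^{2/5}/K)^d\le\exp(p^{-3/10}).$$
For $L_0$ large, both $\mathbb Q_1$ and $\mathbb Q_2$ are thus within $0.05$ of $\PP_D$ in total variation.

\emph{Conclusion.} The errors of any test between two of the laws $\PP_D,\mathbb Q_1,\mathbb Q_2$ add up to at least $0.9$. This gives the first claim in (c). An estimator violating (a) would yield a test of $\PP_D$ against $\mathbb Q_1$ with both errors below $1/3$. An estimator violating (b) would yield such a test of $\mathbb Q_1$ against $\mathbb Q_2$, because $\|e_1\pm e_2\|_2=\sqrt2$. A confidence set as in (c) meets $\mathcal F$ with $\mathbb Q_1$-probability at least $0.9$, and hence with $\PP_D$-probability at least $0.85$. It contains $D$ with $\PP_D$-probability at least $0.9$. When both events occur, its diameter is at least $g\omega$.
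\end{proof}

\begin{proof}[Proof of Proposition \ref{lq}]
Let $m$ be the largest power of two with $2m\le p$. Let $k$ be the largest power of two with $k\le m^{q/(2-q)}$. For $w\in\R^m$ with entries $\pm k^{-1/2}$ in the first $k$ positions and zeros elsewhere, put $F_w:=(I-2ww^T)H$. Consider the matrices $\Sigma_{F_w}$ of Example \ref{haar}, padded with an identity matrix.

We have $\|He_x\|_q^q\le\sum_{j\ge0}2^{-jq/2}$. The first $k$ entries of $He_x$ have $\ell_1$-norm at most $3\sqrt{k/m}$. Hence $|w^THe_x|\le3m^{-1/2}$ and
$$\|2ww^THe_x\|_q^q\le6^qk^{1-q/2}m^{-q/2}\le6.$$
So the eigenvectors satisfy the required bound for a suitable $R_q$.

For large $k$, Hoeffding's inequality and a union bound give $e^{c''k}$ such vectors $w$ with $|w^Tw'|\le1/2$ for all distinct pairs, where $c''>0$ is universal. The difference of two corresponding matrices has spectral norm $\frac12\|ww^T-w'w'^T\|>2/5$ and Frobenius norm at most $1$. By Lemma \ref{prob}(iv), the Kullback--Leibler divergences are at most $n/2$. The claim follows from Fano's inequality if $c'$ is small. Note that $1\le n\le c'p^{q/(2-q)}$ then forces $k$ to be large.
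\end{proof}

\subsubsection{Thresholding and testing}

\begin{proof}[Proof of Theorem \ref{thresh}]
By Lemma \ref{prob}(i), we may work on the event $\|\hat\Sigma-\Sigma_0\|_\infty\le\lambda$. On this event,
$$|\tilde\Sigma_{ij}-(\Sigma_0)_{ij}|\le\min\{|(\Sigma_0)_{ij}|,2\lambda\}.$$
By Lemma \ref{kraft}, each row of the error has $\ell_1$-norm at most $s2^s\lambda$, which bounds its spectral norm. By Lemma \ref{abs}, its squared Frobenius norm is at most $2\lambda\sum_{i,j}|(\Sigma_0)_{ij}|\le4\lambda sp$. This proves (a). Part (b) follows from Lemma \ref{rigid} with $S=\tilde\Sigma$, and from $b(\tilde\Sigma)\le b(\Sigma_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{test}]
Theorem \ref{lower}(c) excludes $n\le4e^{2c\sqrt{\log p}}\log p$. For the upper bound, reject when $\tilde\Sigma$ is not diagonal. On the event of Theorem \ref{thresh}, a diagonal $\Sigma_0$ is not rejected. On the same event, a matrix that is not rejected lies within $2\lambda\kappa(s)$ of a diagonal matrix. This distance is below $g/2$ once $n$ is a large multiple of $\kappa(s)^2\log p$, and $\log\kappa(s)=\mathcal O(\sqrt{\log p\log\log p})$.
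\end{proof}

\subsubsection{The multi-stage estimator}

\begin{proof}[Proof of Lemma \ref{entropy}]
After dividing all matrices by $2$, we may assume that their spectra lie in $[0,1]$. We first show that $E:=\Sigma-\Sigma'$ is essentially supported on a subspace of dimension $rp^{o(1)}$, taken from a short list that depends only on $\Sigma'$ and $r$. We then cover the compression of $E$ to this subspace. All $p^{o(1)}$ terms are uniform in $\Sigma$, $\Sigma'$, $r$ and $r'$.

\emph{Step 1: a polynomial.} Let $\eta\in(0,1)$ satisfy $\eta=p^{o(1)}$, and put $k_0:=\lceil\log(2/\eta)\rceil=o(s)$. With $\mathsf T_h$ the Chebyshev polynomial of degree $h$, define $f$ by
$$1-f(x):=\prod_{i=1}^{k_0}\Big(1-\frac xi\Big)\cdot\frac{\mathsf T_h(1+(k_0-x)/s)}{\mathsf T_h(1+k_0/s)}.$$
For integers $k_0<x\le s$, the product is at most $(es/k_0)^{k_0}$ in absolute value, and the numerator is at most $1$ in absolute value. The denominator is at least $2^{h\sqrt{k_0/s}-1}$. Thus some $h=\mathcal O(\sqrt{sk_0}\log(es/k_0))=o(s)$ gives
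\begin{equation}\label{poly}
f(0)=0,\qquad|f(x)-1|\le\eta\quad\text{for }x=1,\dots,s.
\end{equation}
The degree of $f$ is $\nu=o(s)$. In Newton's expansion $f(x)=\sum_{t=1}^\nu\alpha_t\binom xt$, the coefficients are finite differences of $f$, so $|\alpha_t|\le2^{\nu+1}$. Put
$$W:=2^{\nu+1}\sum_{t=0}^\nu\binom st=e^{o(s)}=p^{o(1)}.$$
We use this construction twice. Let $J:=\lceil\log_2p\rceil$ and $\eta_1:=\eps'/(20Js)$, which gives $(f_1,W_1)$. Let $\eta_2:=\eta_1/W_1$, which gives $(f_2,W_2)$. Set $\eps:=\eta_2/W_2$.

\emph{Step 2: masks.} Write $\Sigma=U\Lambda U^T$ and $\Sigma'=V\Lambda'V^T$ with $s$-sparse columns, where $V$ is fixed once $\Sigma'$ is given. Let $Y:=V^TEU$, so that
$$Y_{lk}=(\Lambda_k-\Lambda'_l)(V^TU)_{lk}.$$
Then $|Y|\le|V|^T|U|$ entrywise, and the latter matrix has norm at most $s$. Hence multiplying the entries of $Y$ by numbers in $[-\eta,\eta]$ gives a matrix of norm at most $\eta s$.

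Let $S_k$ be the support of column $k$ of $U$. For $0\le j\le J$, define
$$S^j_l:=\{i:|V_{il}|>2^{-j}\},\qquad N^j_{lk}:=|S^j_l\cap S_k|,\qquad Y^j:=Y\circ1\{N^j=0\}.$$
Functions of $N^j$ are taken entrywise. Let $V^j$ be obtained from $V$ by deleting the entries larger than $2^{-j}$ in absolute value. Then $Y^0=Y$ and
\begin{equation}\label{last}
\|Y^J\|\le\|V^J\|_F\,\||U|\|\le s/\sqrt p\le s\eta_1.
\end{equation}

For $T\subset[p]$, put $R^j_T:=\{l:T\subset S^j_l\}$ and $C_T:=\{k:T\subset S_k\}$. For either polynomial,
\begin{equation}\label{expand}
f(N^j_{lk})=\sum_{1\le|T|\le\nu}\alpha_{|T|}\,1\{l\in R^j_T\}\,1\{k\in C_T\}.
\end{equation}
Each row or column index belongs to at most $\sum_{t\le\nu}\binom st$ of the sets with $|T|\le\nu$. Suppose that the matrices $G_T$ are supported on $R^j_T\times C_T$ and that $|\beta_T|\le2^{\nu+1}$. Applying the Cauchy--Schwarz inequality to $\sum_T\|x_{R^j_T}\|_2\|y_{C_T}\|_2$ gives
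\begin{equation}\label{glue}
\Big\|\sum_{|T|\le\nu}\beta_TG_T\Big\|\le W\max_T\|G_T\|.
\end{equation}

\emph{Step 3: each $Y^j$ is large in few directions.} Since $\|Y\|\le1$ and $\|Y\|_{(r)}\le\eps$, we can write $Y=A+B$ with $\|A\|_F^2\le r$ and $\|B\|\le\eps$. Let $A^j:=A\circ(1-f_2(N^j))$. By \eqref{poly}, the matrix $Y\circ(1-f_2(N^j))$ is within $s\eta_2$ of $Y^j$. By \eqref{expand} and \eqref{glue}, $\|B\circ(1-f_2(N^j))\|\le W_2\eps=\eta_2$. Therefore
\begin{equation}\label{split}
\|A^j\|_F^2\le r,\qquad\|Y^j-A^j\|\le2s\eta_2.
\end{equation}

\emph{Step 4: a small set of rows has a known range.} Let $R$ be a set of at most $4^{j+1}$ rows. We claim that there is a subspace $\mathcal V(j,R)\subset\R^R$ of dimension at most $p^{o(1)}$, not depending on $\Sigma$, such that $Y^j_{R,\cdot}$ is within $3s\eta_2$ of a matrix with columns in $\mathcal V(j,R)$.

Put $\tilde Y_{lk}:=(\Lambda_k-\Lambda'_l)((V^j)^TU)_{lk}$. This agrees with $Y_{lk}$ when $N^j_{lk}=0$, and $|\tilde Y|\le|V|^T|U|$. So $Y^j$ is within $s\eta_2$ of $\tilde Y\circ(1-f_2(N^j))$. Set $\alpha_0:=-1$. By \eqref{expand}, the restriction of the last matrix to the rows $R$ equals $\Psi\Xi\Lambda-\Lambda'\Psi\Xi$, where
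$$\Psi_{l,(i,T)}:=V^j_{il}\,1\{l\in R\cap R^j_T\},\qquad\Xi_{(i,T),k}:=-\alpha_{|T|}U_{ik}\,1\{k\in C_T\}.$$
Here $i\in[p]$, and $|T|$ ranges from zero to the degree of $f_2$.

The rows of $\Psi$ and the columns of $\Xi$ have at most $sW_2$ non-zero entries. The entries of $\Psi$ are at most $2^{-j}$ in absolute value, so $\|\Psi\|_F^2\le4sW_2$. The rows of $\Xi$ have norm at most $W_2$, so $\|\Xi\|\le W_2\sqrt{sW_2}$ by Lemma \ref{abs}.

Now set to zero the columns of $\Psi$ with norm at most $\zeta:=\eta_2/W_2^2$. By Lemma \ref{abs} for the transpose, this changes $\Psi$ by at most $\zeta\sqrt{sW_2}$. It thus changes $\Psi\Xi\Lambda-\Lambda'\Psi\Xi$ by at most $2s\eta_2$. At most $4sW_2/\zeta^2=p^{o(1)}$ columns $\psi$ remain. The span of these vectors and of the vectors $\Lambda'\psi$ proves the claim.

\emph{Step 5: assembling the pieces.} Fix $j<J$. Since $N^j\le N^{j+1}$, we have $Y^j-Y^{j+1}=Y^j\circ1\{N^{j+1}>0\}$. This is within $s\eta_1$ of
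$$Y^j\circ f_1(N^{j+1})=\sum_{T\ne\emptyset}\alpha_{|T|}G_T,$$
where $G_T$ is the restriction of $Y^j$ to $R^{j+1}_T\times C_T$, and the coefficients are those of $f_1$. The rows of $V$ are unit vectors, so $|R^{j+1}_T|\le4^{j+1}$ for $T\ne\emptyset$.

Call $(j,T)$ \emph{bad} if the rows $R^{j+1}_T$ of $A^j$ have Frobenius norm above $\eta_2$. By \eqref{split}, there are at most $W_1r/\eta_2^2$ bad pairs for each $j$, and $\|G_T\|\le3s\eta_2$ for all other pairs. For a bad pair, Step 4 shows that $G_T$ is within $3s\eta_2$ of a matrix on the same rectangle with columns in $\mathcal V(j,R^{j+1}_T)$.

Let $\mathcal V$ be the sum of these subspaces over all bad pairs, for all $j$. By \eqref{glue}, the matrix $Y^j-Y^{j+1}$ is within $s\eta_1+3W_1s\eta_2=4s\eta_1$ of a matrix with columns in $\mathcal V$. We sum over $j$ and use \eqref{last}. If $\Pi$ is the orthogonal projection onto $V\mathcal V$, this gives $\|(I-\Pi)E\|\le5Js\eta_1$. As $E$ is symmetric,
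\begin{equation}\label{compress}
\|E-\Pi E\Pi\|\le10Js\eta_1=\eps'/2.
\end{equation}
The rank of $\Pi$ is at most some $d=rp^{o(1)}$. The projection is determined by the list of at most $JW_1r/\eta_2^2$ bad pairs, chosen from at most $J(p+1)^s$ candidates. Hence it takes at most $\exp(rp^{o(1)})$ values as $\Sigma$ varies.

\emph{Step 6: the cover.} Fix $\Pi\ne0$ and let $\pi_i:=\Pi e_i$. Then $\Pi E\Pi=\sum_{i,l}E_{il}\pi_i\pi_l^T$, and by Lemma \ref{abs},
$$\sum_{i,l}|E_{il}|\,\|\pi_i\|_2\|\pi_l\|_2\le\||E|\|\sum_i\|\pi_i\|_2^2\le2sd.$$
So $\Pi E\Pi$ is a convex combination of at most $2p^2$ fixed matrices of Frobenius norm $2sd$. Draw $h$ of them independently, with the weights of this combination. The expected squared Frobenius distance between their average and $\Pi E\Pi$ is at most $(2sd)^2/h$.

Take $h:=\lceil16s^2d^2/(r'\eps'^2)\rceil$. Since $\|\cdot\|_{(r')}\le\|\cdot\|_F/\sqrt{r'}$, one of at most $(2p^2)^h$ averages is within $\eps'/2$ of $\Pi E\Pi$ in the norm $\|\cdot\|_{(r')}$. For $\Pi=0$, the zero matrix serves. Together with \eqref{compress}, this gives an $\eps'$-cover whose size has logarithm at most $p^{o(1)}r^2/r'$.
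\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
We may take $s=\lfloor a\log p\rfloor$. Put $\bar t:=\lceil16/\delta\rceil$, $Q:=\lceil p^{\delta/8}\rceil$ and $r_t:=Q^{\bar t-t}$. Define the radii backwards. Let $\eps_{\bar t}:=\epsilon$, and let $\eps_{t-1}$ and $G_t$ be given by Lemma \ref{entropy} for $\eps'=\eps_t/6$. Since $\bar t$ is fixed, all of these are $p^{o(1)}$.

We show by induction that $\|\Sigma^{(t)}-\Sigma_0\|_{(r_t)}\le\eps_t$ with high probability. For $t=0$, this holds because $\|I-\Sigma_0\|_{(r_0)}\le p/r_0\le1/p$. Suppose that it holds at $t-1$, so that $\Sigma_0\in\mathcal K_t$. Condition on the first $t-1$ parts of the sample. By Lemma \ref{entropy}, $\log|\mathcal N_t|\le2G_tQ^2r_t$.

We apply Lemma \ref{prob}(ii) with $x:=2G_tQ^2r_t+\log p$, together with \eqref{norming} and a union bound. For large $p$ we have $x/(r_t\lfloor n/\bar t\rfloor)\le p^{-\delta/2}$. Hence, with probability at least $1-2/p$,
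$$\max_{N\in\mathcal N_t}|\langle\hat\Sigma^t-\Sigma_0,N\rangle|\le2Cp^{-\delta/4}\le\eps_t/6.$$
By the definition of $\Sigma^{(t)}$, it follows that $|\langle\Sigma^{(t)}-\Sigma_0,N\rangle|\le\eps_t/3$ for all $N\in\mathcal N_t$.

Let $A$ and $B$ be centres within $\eps_t/6$ of $\Sigma^{(t)}$ and $\Sigma_0$, and let $N\in\mathcal N_t$ be the norming matrix of $A-B$. Then
$$\|\Sigma^{(t)}-\Sigma_0\|_{(r_t)}\le\langle A-B,N\rangle+\frac{\eps_t}3\le|\langle\Sigma^{(t)}-\Sigma_0,N\rangle|+\frac{2\eps_t}3\le\eps_t.$$
At $t=\bar t$ the norm is the spectral norm. The total probability of failure is at most $2\bar t/p$.
\end{proof}

\subsection{Probabilistic bounds}

\begin{lemma}\label{prob}
There are universal constants $C_0$ and $C$ such that the following holds.
\begin{itemize}
\item[(i)] Under Condition \ref{subg} with $2\le p\le e^n$, we have $\|\hat\Sigma-\Sigma_0\|_\infty\le C_0\sigma^2\sqrt{\log p/n}$ with probability at least $1-1/p$.
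\item[(ii)] For Gaussian data with $\|\Sigma_0\|\le2$, a fixed matrix $N$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|\langle\hat\Sigma-\Sigma_0,N\rangle|\le C\big(\|N\|_F\sqrt{x/n}+\|N\|\,x/n\big).$$
\item[(iii)] If $A$ and $A'$ are symmetric with norm at most $1/2$, then
$$\int\frac{d\PP_{I+A}}{d\PP_I}\frac{d\PP_{I+A'}}{d\PP_I}\,d\PP_I=\det(I-AA')^{-n/2}.$$
\item[(iv)] If $\Sigma,\Sigma'\succeq I$, then $\operatorname{KL}(\PP_\Sigma,\PP_{\Sigma'})\le n\|\Sigma-\Sigma'\|_F^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from Bernstein's inequality for sub-exponential variables \citep[Section 2.8]{vershynin}. For (i), apply it to each entry and take a union bound. For (ii), we may symmetrize $N$. The inner product is then a weighted sum of independent centred $\chi^2_1$ variables. The weights are the eigenvalues of $\Sigma_0^{1/2}N\Sigma_0^{1/2}/n$, each repeated $n$ times.

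Part (iii) is a Gaussian integral. The matrix $B:=(I+A)^{-1}+(I+A')^{-1}-I$ is positive definite, and $(I+A)B(I+A')=I-AA'$. For (iv), put $\Delta:=\Sigma-\Sigma'$. The sum of the two divergences is $\frac n2\operatorname{tr}(\Delta\Sigma^{-1}\Delta\Sigma'^{-1})\le\frac n2\|\Delta\|_F^2$.
\end{proof}

\end{document}
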